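# On the Size and Time Needed to Simulate Asymmetric Networks by Symmetric Hopfield Nets

Claude

*Autonomous unpublished manuscript*

We study the cost of making a binary recurrent network symmetric. The best simulation known replaces a convergent network of $n$ neurons by a Hopfield net with $6n+2$ units and spends four steps on each original update. We show that $3n+O(\sqrt n)$ units and two steps suffice, and that $4n+O(\sqrt n)$ units allow a simulation in real time. For computations of polynomial length, the two sizes drop to $2n+O(\log n)$ and $3n+O(\log n)$. Both simulations turn sparse networks into sparse networks. We then prove that these sizes are optimal, up to lower-order terms, among all clocked simulations that assign a group of copying units to each neuron. Finally, we give weaker lower bounds for unrestricted simulations.

## 1 Introduction

Recurrent networks with symmetric weights have been a standard model of neural computation since the work of Hopfield (1982). Symmetry provides an energy function, and the energy function forces every parallel computation into a stable state or a cycle of length two (Poljak & Sůra, 1983; Goles, Fogelman, & Pellegrin, 1985). Symmetry also makes the networks hard to program, since a unit cannot send a signal without being exposed to the reply.

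Orponen (1996) proved that this difficulty can be overcome: $O(n^2)$ symmetrically connected units can reproduce any convergent computation of $n$ arbitrarily connected neurons. Šíma, Orponen, and Antti-Poika (2000, theorem 1) lowered the size to $6n+2$, with four steps per simulated update. We know of no later improvement of these bounds. A continuous-time counterpart with $18n+7$ units appears in Šíma and Orponen (2003a), and the area is surveyed in Šíma and Orponen (2003b). Directed behavior has also been obtained from symmetric interactions by changing the update mode (Goles & Matamala, 1996; Ríos-Wilson & Theyssier, 2021) or by keeping a spin system out of equilibrium (Stahl, Lake, & Khemani, 2026). Here we stay with autonomous nets under fully parallel updates.

In section 3 we halve both the size (asymptotically) and the time of the simulation. We also show that the slowdown can be removed altogether. For a convergent network with $n$ neurons and $m$ connections, the results compare as follows.

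| Simulation | Units | Steps per update | Connections |
|---|---|---|---|
| Šíma et al. (2000) | $6n+2$ | 4 | $\Theta(n^2)$ |
| Theorem 1(a) | $3n+O(\sqrt n)$ | 2 | $O(n+m)$ |
| Theorem 1(b) | $4n+O(\sqrt n)$ | 1 | $O(n+m)$ |

In section 4 we ask whether the constants can be lowered again. Section 4.1 defines a class of simulations that contains all three constructions in the table. Within this class, $3n-O(1)$ units are necessary for any constant slowdown, and $4n-O(1)$ units are necessary in real time. Section 4.2 treats simulations of arbitrary structure, for which our bounds do not meet.

## 2 Basic Notions

A *network* of $n$ binary neurons (or units) is given by an integer weight matrix $A=(a_{ji})$ and an integer bias vector $\mathbf b$. From an input $\mathbf x^{(0)}\in\{0,1\}^n$, it computes

$$\mathbf x^{(t+1)}=F(\mathbf x^{(t)}),\qquad F(\mathbf x)=\sigma(A\mathbf x+\mathbf b).\tag{2.1}$$

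The components of $A\mathbf x+\mathbf b$ are the *excitations*, and $\sigma$ maps an excitation $\xi$ to 1 if $\xi\ge0$ and to 0 otherwise. A unit is *active* in state 1 and *passive* in state 0. It *fires* if its next state is 1. The *connections* are the nonzero entries of $A$, and the *weight* of the network is

$$W=n+\sum_{i,j}|a_{ji}|+\sum_j|b_j|.\tag{2.2}$$

A computation *converges within $T$ steps* if $\mathbf x^{(T+1)}=\mathbf x^{(T)}$. A computation that converges at all does so within $2^n$ steps. Logarithms are to base 2.

A *Hopfield net* is a network with a symmetric weight matrix. Under parallel updates, its feedbacks (diagonal entries) may have either sign. Every computation of a Hopfield net of weight $W$ enters a cycle of length at most two within $O(W)$ steps (Poljak & Sůra, 1983; Goles et al., 1985).

We use two standard operations, both of which preserve symmetry.

*Shielding* replaces every excitation $\xi$ by $\Gamma(2\xi+1)$ for a positive integer $\Gamma$. The computation is unchanged, and it remains unchanged when further units are attached by connections of total absolute weight less than $\Gamma$.

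*Complementing* a unit $y$ substitutes $1-y$ for $y$ in all excitations and then replaces the unit's own excitation $\xi$ by $-\xi-1$. The unit then holds the negation of its former state. Complementing any set of units creates no connections and increases the weight by at most a constant factor.

## 3 A Smaller and Faster Simulation of Asymmetric Networks

We follow Orponen (1996) and Šíma et al. (2000) in letting a symmetric clock drive the units that hold the simulated state. The latter construction uses three units for each simulated neuron. Its clock, the counter of Goles and Martínez (1989), uses three units for each bit. In section 3.1 we build a clock with asymptotically one unit per bit, and in section 3.2 we reduce the number of units per neuron to two.

**3.1 The Clock.** We group the counter bits into digits and let a single small circuit serve all of them. The circuit is made symmetric by the known method of decreasing the weights from layer to layer (see Parberry, 1994). Its outputs are therefore too weak to overwrite a digit. Instead, they display the incremented digit to a heavily weighted unit, which compares it with the stored digit and fires. This cancels the feedbacks of the digit's bits for one step, during which weak signals can rewrite them. Comparing a solution with a separately computed successor is an idea familiar from local search reductions (Schäffer & Yannakakis, 1991).

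**Lemma 1.** *Let $g\ge2$ and $1\le L\le2^{g(g-1)}$. There is a Hopfield net with $g^2+23g+12$ units, $O(g^2)$ connections, and weight $2^{g^2+O(g)}$, containing units $\pi_1,\dots,\pi_{12}$, that behaves as follows from a suitable initial state. At each time $0\le\tau<12L$, the unit $\pi_\varphi$ is active if and only if $\varphi\equiv\tau+1\pmod{12}$. At time $12L$, the net is in a stable state in which all $\pi_\varphi$ are passive.*

**Proof.** *The counter.* Units $c_{k,i}$, for $1\le k\le g$ and $0\le i<g$, store the digits $v_k=\sum_i2^ic_{k,i}$. A digit is *full* if it equals $Q=2^g-1$. If some digit is not full, let $\kappa$ be the least index of such a digit. A *move* increments $v_\kappa$ and, if $\kappa>1$, resets $v_{\kappa-1}$ to zero.

Let $\mu_k$ be the number of moves that take the first $k$ digits from $(Q,\dots,Q,0)$ to $(Q,\dots,Q)$. Then $\mu_1=Q$ and $\mu_k=Q(1+\mu_{k-1})$, so $\mu_g\ge Q^g\ge2^{g(g-1)}$. We may therefore start the counter exactly $L-1$ moves before all its digits become full. With each digit $v_k$ we associate one further unit $z_k$.

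*The circuit.* The remaining units, called *gates*, are arranged in 12 layers. Each gate is specified by an integer affine form $\theta$ and is meant to fire when $\theta\ge0$. Layer 1 consists of $\pi_1$, with form $\sum_kz_k-1$. For $\varphi\ge2$, layer $\varphi$ contains $\pi_\varphi$, with form $\pi_{\varphi-1}-1$. The following gates prepare a move. The last column gives their values when $\kappa$ exists.

| Layer | Gate | Form | Value |
|---|---|---|---|
| 2 | $f_k$ | $g-1-\sum_ic_{k,i}$ | 1 iff $v_k$ is not full |
| 3 | $h_k$ | $f_k-\sum_{l<k}f_l-1$ | 1 iff $k=\kappa$ |
| 4 | $d_i$ | $\sum_k2^{g-k}(1-c_{k,i}-h_k)$ | $1-c_{\kappa,i}$ |
| 5 | $\alpha_i$ | $d_i-\sum_{l<i}d_l-1$ | 1 iff bit $i$ is the lowest zero of $v_\kappa$ |
| 5 | $\alpha'_i$ | $\sum_{l<i}d_l-gd_i-1$ | 1 iff bit $i$ is a one above that zero |
| 6 | $\gamma_i$ | $\alpha_i+\alpha'_i-1$ | bit $i$ of $v_\kappa+1$ |

In the form of $d_i$, the terms with $k<\kappa$ vanish, the term with $k=\kappa$ is $-2^{g-\kappa}c_{\kappa,i}$, and the others have a sum in $[0,2^{g-\kappa})$. This gives the stated value. If all digits are full, then all $h_k$ are 0.

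A copy of a gate $u$ is a gate in the next layer with form $u-1$. The $h_k$ are copied through layers 4 to 10, and the $\gamma_i$ through layers 7 to 10. Layer 11 contains two copies $s_k,s'_k$ of each value $h_k$ and two copies $r_i,r'_i$ of each value $\gamma_i$. Layer 12 contains gates $e_i$ with forms $-r'_i$. Altogether there are $22g+12$ gates.

None of these forms exceeds $2^g-1$. From the form of each gate in layer $\varphi\ge2$ other than $\pi_\varphi$, we now subtract $2^g(1-\pi_{\varphi-1})$. All forms in layer $\varphi$ are then negative whenever $\pi_{\varphi-1}$ is passive.

*The weights.* Let $D$ be the sum of the absolute values of all coefficients, including constant terms, of the forms $2\theta+1$. Then $g<D\le 2^{O(g)}$. Put

$$\varepsilon_\varphi=(2D)^{13-\varphi},\qquad\lambda_k=(2D)^{13}\,2^{(g+2)(k-1)}\quad(1\le k\le g),\tag{3.1}$$

so that $D\varepsilon_1=\lambda_1/2$. A gate in layer $\varphi$ receives the bias and input weights given by $\varepsilon_\varphi(2\theta+1)$, and all these connections are made symmetric. We add the symmetric weights

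$$\begin{aligned}
w(c_{k,i},c_{k,i})&=2^i\lambda_k+1,& w(c_{k,i},z_k)&=-2^i\lambda_k,& w(c_{k,i},z_{k+1})&=-2^{i+1}\lambda_k,\\
w(r_i,z_k)&=2^i\lambda_k,& w(s_k,z_k)&=2^g\lambda_k,& w(r_i,e_i)&=-2^g\lambda_g,\\
w(c_{k,i},s'_k)&=1,& w(c_{k,i},e_i)&=-1.
\end{aligned}\tag{3.2}$$

The bias of $c_{k,i}$ is $-1$, and that of $z_k$ is $2Q\lambda_{k-1}-(2^g+1)\lambda_k$. Here and below, terms involving $\lambda_0$ or $z_{g+1}$ are omitted. The bounds on size, connections, and weight follow directly.

Write $\bar r=\sum_i2^ir_i$. The excitations of the units other than gates are

$$\xi(c_{k,i})=2^i\lambda_k(c_{k,i}-z_k-2z_{k+1})+(c_{k,i}+s'_k-e_i-1)+\eta_{k,i},\tag{3.3}$$

$$\xi(z_k)=\lambda_k\bigl(\bar r-v_k-1-2^g(1-s_k)\bigr)+2\lambda_{k-1}(Q-v_{k-1})+2\varepsilon_1\pi_1,\tag{3.4}$$

where $\eta_{k,i}$ is the contribution of $f_k$ and $d_i$. These gates read the counter with negative weights. Hence $-\lambda_1/2\le\eta_{k,i}\le0$, and $\eta_{k,i}=0$ when layers 2 and 4 are passive.

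The last two terms of equation 3.4 have a sum in $[0,\lambda_k)$, which gives our first rule.

(R1) The unit $z_k$ fires if $s_k=1$ and $\bar r=v_k+1$. It does not fire if $s_k=0$ or $\bar r=v_k$.

For a gate in layer $\varphi$, the intended excitation has absolute value between $\varepsilon_\varphi$ and $\lambda_1/2$. The gates of the next layer that read it contribute at most $D\varepsilon_{\varphi+1}=\varepsilon_\varphi/2$ in absolute value. The weights $\pm1$ in equation 3.2 contribute at most $g<\varepsilon_\varphi/2$. Thus only the second row of equation 3.2 can change the sign of the excitation. Comparing the weights in that row gives our second rule, valid whenever at most one $z_k$ is active.

(R2) Every gate obeys its form, with the following exceptions. An active $r_i$ prevents $e_i$ from firing, and an active $e_i$ prevents $r_i$ from firing. An active $z_k$ makes $s_k$ fire, together with every $r_i$ for which $e_i$ is passive.

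*One cycle.* Call a state *ready* if $\pi_1$ is active while all $z_k$ and all other gates are passive. We also call it ready if it differs from such a state only in that, for a single $k$, we have $s_k=1$ and $\bar r=v_k$. Start in a ready state, and number the successive instants $1,2,\dots,13$.

We claim that at each instant $\varphi\le11$, the counter is unchanged, all $z_k$ are passive, and, if $\varphi\ge2$, layer $\varphi$ holds its intended values while all other layers are passive. Assume this at some $\varphi\le10$. By R1, no $z_k$ fires. Since all $s'_k$ and $e_i$ are passive, equation 3.3 shows that each counter bit keeps its value. By R2, all gates obey their forms, because the only exception that can arise is the blocking, at instant 1, of an $e_i$ whose form is negative anyway. This proves the claim.

Suppose that $\kappa$ exists. At instant 11 we have $s_k=s'_k=1$ exactly for $k=\kappa$, and $\bar r=v_\kappa+1$. Hence $z_\kappa$ fires and no other $z_k$ does. By equation 3.3, all bits of digit $\kappa$ fire, and the other digits are unchanged. The gates that fire are $\pi_{12}$ and those $e_i$ for which bit $i$ of the incremented digit is 0.

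At instant 12, equation 3.3 gives $\xi(c_{\kappa,i})=-e_i$, so digit $\kappa$ takes its incremented value. The bits of digit $\kappa-1$ have negative excitations and are reset. All other digits are unchanged. No $z_k$ fires, since all $s_k$ are passive. By R2, the gates that fire are $\pi_1$, $s_\kappa$, and those $r_i$ with $e_i=0$. At instant 13, therefore, $\bar r$ equals the new $v_\kappa$. The state is ready again, and exactly one move has been made.

Suppose instead that all digits are full. Then no $s_k$ is active at instant 11, no $z_k$ fires, and the counter stays full. The unit $\pi_{12}$ is active at instant 12. At instant 13 all gates are passive, and this state is stable.

Starting from a ready state with $L-1$ moves left, the net thus runs through exactly $L$ cycles of length 12 and stops. $\square$

**3.2 The Simulation.** Suppose that two registers hold the same vector. A unit reading both sees the sum of two blocks of the weight matrix. If the registers hold complementary vectors, it sees the difference. Neither the sum nor the difference need be symmetric. By alternating between the two situations, we can apply $A$ every second step using only two registers. For real time we use a ring of three registers, on the principle of three-phase clocking known from parametron circuits (Goto, 1959).

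**Theorem 1.** *Consider a network with $n$ neurons, $m$ connections, and weight $W$, and let $T\ge2$. There are two Hopfield nets, each with $O(n+m+\log T)$ connections and weight at most $WT\,2^{O(\sqrt{\log T})}$, that behave as follows when any input $\mathbf x^{(0)}$ is placed on $n$ designated input units and all other units start passive.*

*(a) The first net has $2n+\log T+O(\sqrt{\log T})$ units. For $0\le t\le T$, its input units hold $\mathbf x^{(t)}$ at time $2t+1$. It converges within $2T+10$ steps.*

*(b) The second net has $3n+\log T+O(\sqrt{\log T})$ units, including three registers of $n$ units. At each time $0\le t\le T$, register $t\bmod3$ holds $\mathbf x^{(t)}$ and the other two are zero. It converges within $T+11$ steps.*

*If the simulated computation converges within $T$ steps, both nets end with its limit on their input units. In particular, taking $T=2^n$, all convergent computations are simulated by $3n+O(\sqrt n)$ units with two steps per update, and by $4n+O(\sqrt n)$ units in real time.*

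**Proof.** We first describe symmetric register networks whose biases vary with time, and then let the clock supply these biases. Put

$$\rho_j=1+|b_j|+\sum_i\bigl(|a_{ji}|+|a_{ij}|\bigr),\qquad R=\operatorname{diag}(\rho_1,\dots,\rho_n),\tag{3.5}$$

and write $\bar{\mathbf x}=\mathbf 1-\mathbf x$. For binary $\mathbf x$, the $j$th components of $A\mathbf x$, $A^\top\mathbf x$, and $(A+A^\top)\mathbf x$ have absolute value less than $\rho_j$. The $j$th component of $2R\mathbf x-\boldsymbol\rho$ is $\rho_j$ if $x_j=1$ and $-\rho_j$ if $x_j=0$.

(a) Take two registers, the first of which receives the input, with the symmetric weight matrix

$$M=\begin{pmatrix}2R&A-2R\\A^\top-2R&C\end{pmatrix},\qquad C=A+A^\top-2R.\tag{3.6}$$

The absolute values in row $j$ of either register sum to less than $6\rho_j$, so the bias $-6\boldsymbol\rho$ clears a register. The table lists the bias used at time $\tau$ and its effect.

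| $\tau\bmod4$ | State | Bias | Excitation | Next state |
|---|---|---|---|---|
| 0 | $(\mathbf x,\mathbf 0)$ | $(-\boldsymbol\rho,\ \boldsymbol\rho)$ | $(2R\mathbf x-\boldsymbol\rho,\ \ \boldsymbol\rho-2R\mathbf x+A^\top\mathbf x)$ | $(\mathbf x,\bar{\mathbf x})$ |
| 1 | $(\mathbf x,\bar{\mathbf x})$ | $(-6\boldsymbol\rho,\ -C\mathbf 1-\mathbf b-\mathbf 1)$ | $(\text{negative},\ \ -A\mathbf x-\mathbf b-\mathbf 1)$ | $(\mathbf 0,\overline{F(\mathbf x)})$ |
| 2 | $(\mathbf 0,\bar{\mathbf x})$ | $(\boldsymbol\rho,\ \boldsymbol\rho)$ | $(2R\mathbf x-\boldsymbol\rho+A\bar{\mathbf x},\ \ 2R\mathbf x-\boldsymbol\rho+(A+A^\top)\bar{\mathbf x})$ | $(\mathbf x,\mathbf x)$ |
| 3 | $(\mathbf x,\mathbf x)$ | $(\mathbf b,\ -6\boldsymbol\rho)$ | $(A\mathbf x+\mathbf b,\ \ \text{negative})$ | $(F(\mathbf x),\mathbf 0)$ |

In row 1 we use the integrality of $A\mathbf x+\mathbf b$. Four steps lead from $(\mathbf x,\mathbf 0)$ to $(F(F(\mathbf x)),\mathbf 0)$, and the first register holds $\mathbf x^{(t)}$ at time $2t+1$. Under the *resting bias* $\boldsymbol\beta_*=(-\boldsymbol\rho,-6\boldsymbol\rho)$, every state $(\mathbf x,\mathbf 0)$ is stable. Let $L=\lceil T/6\rceil$.

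(b) Take registers $0,1,2$, of which register 0 receives the input, with the symmetric weight matrix

$$M=\begin{pmatrix}2R&A^\top&A\\A&2R&A^\top\\A^\top&A&2R\end{pmatrix}.\tag{3.7}$$

At time $\tau$, give register $(\tau+1)\bmod3$ the bias $\mathbf b$. Give the other two the bias $-3\boldsymbol\rho$, which clears them. If register $\tau\bmod3$ holds $\mathbf x$ and the others are zero, then register $(\tau+1)\bmod3$ has excitation $A\mathbf x+\mathbf b$, as required. Under the resting bias $\boldsymbol\beta_*=(-\boldsymbol\rho,-3\boldsymbol\rho,-3\boldsymbol\rho)$, every state $(\mathbf x,\mathbf 0,\mathbf 0)$ is stable. Let $L=\lceil T/12\rceil$.

In both cases, the bias $\boldsymbol\beta_\tau$ needed at time $\tau$ depends only on $\tau\bmod12$. Apply lemma 1 with $g=\lceil\sqrt{\log T}\,\rceil+1$. Then $L\le T\le2^{g(g-1)}$ and $g^2=\log T+O(\sqrt{\log T})$. Give the registers the fixed bias $\boldsymbol\beta_*$, and connect $\pi_\varphi$ to them symmetrically with the weight vector $\boldsymbol\beta_{\varphi-1}-\boldsymbol\beta_*$. This adds $O(n)$ connections of total absolute weight $O(W)$. Shielding the clock beforehand with a suitable $\Gamma=O(W)$ makes its computation independent of the registers.

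The registers now see the bias $\boldsymbol\beta_\tau$ for $\tau<12L$ and $\boldsymbol\beta_*$ from then on. At time $12L$ they hold $(\mathbf x^{(6L)},\mathbf 0)$ in case (a) and $(\mathbf x^{(12L)},\mathbf 0,\mathbf 0)$ in case (b), so the whole net is stable. We have $12L\le2T+10$ and $12L\le T+11$, respectively.

The registers have $O(n+m)$ connections and weight $O(W)$. The shielded clock has $O(g^2)$ connections and weight at most $W2^{g^2+O(g)}$. Finally, we complement the clock units that are initially active, so that all units other than the input units start passive. $\square$

As in the earlier construction, a clock built for $2^n$ steps keeps running after a shorter computation has converged. The result of a computation of length $t^*$ is nevertheless available at time $2t^*+1$ in case (a) and at time $t^*$ in case (b).

If a real-time output at a fixed place is wanted, $n$ more units suffice. Shield the second net and attach a register with bias $\mathbf b$ that reads each of the other three through $A$. It holds $\mathbf x^{(t)}$ at every time $1\le t\le T$.

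The exponent of $T$ in the weight bound is optimal, because a Hopfield net that passes through $T$ distinct states has weight $\Omega(T)$.

## 4 Lower Bounds on the Network Size

We first show that theorem 1 exhausts the method of combining a clock with a group of copying units for each neuron. We then consider simulations that need not follow this method.

**4.1 Copying Schemes.** Fix a *delay* $\delta\ge1$ and a *period* $P$ divisible by $\delta$. A *copying scheme* for $n$ neurons and $T$ steps divides a set of units into a *clock* and $n$ *cells*. For each time $0\le\tau\le\delta T$, it prescribes an arbitrary state of the clock. It also assigns to each unit of cell $j$ one of the six labels

$$0,\quad1,\quad x_j^{(t)},\quad1-x_j^{(t)},\quad x_j^{(t+1)},\quad1-x_j^{(t+1)},\qquad\text{where }t=\lfloor\tau/\delta\rfloor.\tag{4.1}$$

The choice among the six depends only on the unit and on $\tau\bmod P$. When $\delta$ divides $\tau$, the last two labels are not used, and every cell has a unit with a nonconstant label.

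The scheme is *valid* if, for every network of $n$ neurons whose computations all converge within $T$ steps, some Hopfield net on these units passes through the prescribed states for every input. The weights of this net may depend on the simulated network in any way, and any two units may be connected.

The simulation of Šíma et al. (2000) is a valid copying scheme with $(\delta,P)=(4,4)$. Those of theorem 1 are valid copying schemes with $(\delta,P)=(2,4)$ and $(1,3)$.

**Theorem 2.** *Fix $\delta$ and $P$, and let $n,T\ge3P+5$. Every valid copying scheme has at least $2n+\log T-O(1)$ units. If $\delta=1$, it has at least $3n+\log T-O(1)$ units.*

**Proof.** Given any three neurons, indexed by $j\in\mathbb Z_3$, we construct a test network. Neuron $j$ copies neuron $j-1$. Another $3P+2$ neurons form a chain. The first of these always fires, each of the others copies its predecessor, and the last inhibits the three chosen neurons. The remaining neurons never fire. All computations of this network converge within $3P+3$ steps. Let $M$ be the weight matrix of a Hopfield net that simulates it according to the scheme.

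Consider the eight inputs that vanish outside the chosen neurons, and put $\chi_j=2x_j^{(0)}-1$. For $t\le3P+2$, we have $x_j^{(t)}=x_{j-t}^{(0)}$, and the other neurons do not depend on $\boldsymbol\chi$. Hence, for $\tau\le3P+1$, the state of the Hopfield net is $\frac12Y_\tau\boldsymbol\chi$ plus a vector independent of $\boldsymbol\chi$. Each row of the matrix $Y_\tau$ is zero or a signed coordinate vector, and the rows outside the three cells are zero.

Suppose that row $u$ of $Y_{\tau+1}$ has the entry $\epsilon=\pm1$ in column $k$. The least excitation of $u$ at time $\tau$ over the inputs with $\epsilon\chi_k=1$ must exceed the greatest over those with $\epsilon\chi_k=-1$. This means that

$$\epsilon\,(MY_\tau)_{uk}>\sum_{l\ne k}\bigl|(MY_\tau)_{ul}\bigr|.\tag{4.2}$$

We draw three conclusions.

*At most two cells consist of a single unit.* Otherwise, test three such cells and denote their units by $j\in\mathbb Z_3$. The state at time $\delta$ determines $\boldsymbol\chi$, so every earlier state does too. At times $0,\dots,\delta$, unit $j$ can display only a constant, $\pm\chi_j$, or $\pm\chi_{j-1}$. All three variables must be displayed, so either every unit $j$ displays $\pm\chi_j$ or every unit $j$ displays $\pm\chi_{j-1}$. Some step leads from the first situation to the second. For this step, inequality 4.2 gives

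$$|M_{j,j-1}|>|M_{j,j+1}|=|M_{j+1,j}|\qquad(j\in\mathbb Z_3).$$

Summing over $j$ gives a contradiction.

*If $\delta=1$, at most $2\cdot8^5$ cells have fewer than three units.* Pad single units with an isolated constant unit, so that these cells have exactly two units. The signs with which a cell displays its neuron at time $\tau$ form a nonzero vector $\mathbf v_\tau\in\{-1,0,1\}^2$, where 0 marks a constant. If the assertion fails, three cells share the same $\mathbf v_0,\dots,\mathbf v_4$. Test these cells.

Let $B_j$ be the block of $M$ with rows in cell $j$ and columns in cell $j-1$. The block with rows in cell $j$ and columns in cell $j+1$ is then $B_{j+1}^\top$. Put $B=\sum_jB_j$. Summing inequality 4.2 over the three cells and using the triangle inequality gives

$$(\mathbf v_{\tau+1})_i\,(B\mathbf v_\tau)_i>\bigl|(B^\top\mathbf v_\tau)_i\bigr|\qquad\text{whenever }(\mathbf v_{\tau+1})_i\ne0,\quad 0\le\tau\le3.\tag{4.3}$$

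Summing over these $i$ yields $\mathbf v_{\tau+1}^\top B\mathbf v_\tau>|\mathbf v_\tau^\top B\mathbf v_{\tau+1}|$. This excludes $\mathbf v_{\tau+1}=\pm\mathbf v_\tau$. Applied at two consecutive times, it also excludes $\mathbf v_{\tau+2}=\pm\mathbf v_\tau$.

If $\mathbf v_\tau$ is supported on a single coordinate $i$, then $(\mathbf v_{\tau+1})_i=0$, since otherwise inequality 4.3 would give $|B_{ii}|>|B_{ii}|$. For $\tau\le2$, applying this twice would force $\mathbf v_{\tau+2}=\pm\mathbf v_\tau$. Thus $\mathbf v_0,\mathbf v_1,\mathbf v_2$ all lie in $\{-1,1\}^2$ and are pairwise distinct up to sign, which is impossible.

*The clock has at least $\log(\delta T/P)$ units.* Suppose first that the set of units with nonconstant labels is the same at times $\tau$ and $\tau+2$, for every $\tau$. For any test network, put $E_\tau=\operatorname{tr}(Y_{\tau+1}^\top MY_\tau)$. The symmetry of $M$ gives

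$$E_\tau-E_{\tau-1}=\sum_u\sum_k(Y_{\tau+1}-Y_{\tau-1})_{uk}\,(MY_\tau)_{uk}.\tag{4.4}$$

For each $u$, the rows of $Y_{\tau+1}$ and $Y_{\tau-1}$ are both zero or both signed coordinate vectors. By inequality 4.2, the inner sum is nonnegative, and it is positive if the two rows differ. Periodicity gives $E_{3P}=E_0$, so $Y_{\tau+1}=Y_{\tau-1}$ for $1\le\tau\le3P$. In particular, $Y_{2\delta}=Y_0$. This is false, because cell $j$ displays $\chi_j$ at time 0 and $\chi_{j-2}$ at time $2\delta$.

There are therefore a cell unit $u$ and a time $\tau_0<P$ such that exactly one of the labels of $u$ at times $\tau_0$ and $\tau_0+2$ is constant. Now simulate the identity network, choosing the input so that these two labels have different values. The states of the cells are then periodic with period $P$.

If the clock had the same state at two times $kP<k'P<\delta T$, the Hopfield net would be on a cycle from time $kP$ onward. This cycle would have length at most two, whereas $u$ has different states at times $kP+\tau_0$ and $kP+\tau_0+2\le\delta T$. The clock thus takes at least $\delta T/P$ distinct states.

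Adding the sizes of the cells and the clock proves the theorem. $\square$

**4.2 Unrestricted Simulations.** We say that a Hopfield net *tracks* a network for $T$ steps if there are times $\tau_0<\dots<\tau_T$ and a decoding map such that, for each input, the net has a computation whose state at time $\tau_t$ decodes to $\mathbf x^{(t)}$ for all $t\le T$. The decoding map is arbitrary. Both nets of theorem 1 track the given network for $T$ steps, whether or not it converges.

**Theorem 3.** *(a) For each $n\ge2$, there is a network of $n$ neurons that no Hopfield net with fewer than $n+\log T-2$ units tracks for $T$ steps.*

*(b) There are networks of $n$ neurons, converging within two steps from every input, with the following property. Any Hopfield net that receives $\mathbf x^{(0)}$ on $n$ designated units, starts its other units in a fixed state, and shows $\mathbf x^{(1)}$ on $n$ designated units at a fixed time has at least $(2^{1/3}-o(1))n$ units.*

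**Proof.** (a) Let $F(\mathbf x)=(x_2,1-x_1,x_3,\dots,x_n)$, all of whose orbits have length four. Suppose that a tracking computation has the same state at times $\tau_t<\tau_{t'}$. Then $t'\ge t+4$, and the computation takes at most two states from time $\tau_t$ onward. These cannot decode to the three distinct vectors $\mathbf x^{(t)},\mathbf x^{(t+1)},\mathbf x^{(t+2)}$. Each of the $2^{n-2}$ orbits therefore has more than $T$ states decoding into it.

(b) Let neuron $n$ always fire and, once active, inhibit all the others. While it is passive, let the others compute arbitrary threshold functions of $x_1,\dots,x_{n-1}$. Every such network converges within two steps. There are $2^{(1+o(1))k^2}$ threshold functions of $k$ variables (Zuev, 1989), so we obtain $2^{(1-o(1))n^3}$ different maps $F$.

A Hopfield net with $N$ units has $N(N+3)/2$ parameters. Adding $1/2$ to its biases makes all excitations nonzero without changing its behavior. Its transition map is then determined by the region in which its parameters lie in an arrangement of $N2^N$ hyperplanes. There are at most $(N2^N+1)^{N(N+3)/2}$ such regions.

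The reading time can be taken below $2^N+2$, since all computations have period at most two from time $2^N$ onward. The designated units, the initial state, and the reading time thus contribute a factor of $2^{O(N\log N)}$. If $N$ units suffice for all our networks, it follows that $N^3/2+O(N^2\log N)\ge(1-o(1))n^3$. $\square$

## 5 Conclusions

A convergent binary network can be made symmetric with asymptotically three units per neuron and a slowdown of two, or with four units per neuron and no slowdown (see section 3). In each case, one of these units per neuron belongs to the clock and is needed only for exponentially long computations. For copying schemes, the sizes $2n+\log T$ and $3n+\log T$ are exact up to an additive $O(\sqrt{\log T})$ (see section 4.1).

We have not determined the optimal constant for unrestricted simulations. It lies between $2^{1/3}$ and 3 for convergent networks, and between 2 and 3 if the first $2^n$ steps of every network are to be tracked (see section 4.2). By theorem 2, a simulation with constant slowdown and a smaller constant than 3 cannot be a copying scheme of bounded period. It might, for instance, have to store the clock and the simulated state in the same units.
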